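# Learned variances can break magnet regularization in games with continuous actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play with a periodically replaced KL magnet has recently been extended to continuous actions through mixtures of Gaussians. Its convergence guarantee freezes the standard deviations, whereas the algorithm learns them. We determine when learning them is safe. Exact magnet replacement converges in all convex-concave games if and only if the standard deviations have a positive floor and receive no entropy bonus. Every positive bonus creates an attracting cycle in some strongly convex-concave game. In matching pennies with a small action cost of degree $p$, the method without floor or bonus has a sharp threshold: narrow Gaussians converge for $p<6$ and spiral out to the boundary for $p>6$. A magnet whose pull on the mean ignores the variance restores convergence for all hyperparameters.

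## 1 Introduction

Gradient play in zero-sum games tends to circle the equilibrium. A successful remedy penalizes the KL divergence to a reference strategy, the *magnet*, and periodically replaces the magnet with the current strategy (Perolat et al., 2021; Sokota et al., 2023).

Kubíček, Lisý and Sandholm (2026) bring this remedy to continuous actions. Their algorithm, MMPO, learns the weights, means and standard deviations of a Gaussian mixture. They prove that magnet replacement converges in convex-concave games for one Gaussian whose standard deviation is frozen at a floor $\sigma_{\min}$. The floor is introduced to keep the KL divergence finite, and the implemented loss also contains an entropy bonus.

We ask whether the guarantee survives when the magnet carries a learned standard deviation. One would expect so. These games have pure equilibria, which one Gaussian approximates arbitrarily well. The expected payoff is convex-concave jointly in the means and standard deviations. In finite games, an entropy bonus even makes the corresponding iteration converge linearly (Cen et al., 2021).

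We show that the guarantee fails, even with exact gradients and exactly solved inner problems. Under a KL magnet, a player's variance is its learning rate, and that rate responds to the curvature the player meets. The two rates can oscillate in step with the rotation of the game and amplify it. We classify the hyperparameters for which this happens, locate its onset in a natural family of games, and give a repair.

## 2 Background

Player $i\in\{1,2\}$ has a nonempty compact convex action set $\mathcal A_i\subset\mathbb R^{N_i}$. Player 1 maximizes $u$ and player 2 minimizes it, so the losses are $\ell_1=-u$ and $\ell_2=u$.

**Assumption 1.** The game is convex-concave: $u$ is $C^2$ on $\mathbb R^{N_1+N_2}$, its second derivatives grow at most polynomially, and each $\ell_i$ is convex in $a_i$.

Let $M_i\in[0,\infty]$ be the supremum of the Laplacian of $\ell_i$ in $a_i$. A strategy $\pi_i$ consists of weights $w_1,\dots,w_K$ and diagonal Gaussians with parameters
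$$\theta_k=(\mu_k,\sigma_k)\in\Theta_i=\mathcal A_i\times[\sigma_{\min},\sigma_{\max}]^{N_i},\qquad 0\le\sigma_{\min}<\sigma_{\max}<\infty .$$
The cap $\sigma_{\max}$ excludes the trivial failure $\sigma\to\infty$. It is never active in our counterexamples. With $U$ the expected payoff, exploitability is
$$\mathcal E(\pi)=\max_{a\in\mathcal A_1}U(a,\pi_2)-\min_{a\in\mathcal A_2}U(\pi_1,a).$$

Let $\alpha\ge0$ and $\alpha_w\ge0$ be the entropy coefficients of the Gaussian and categorical heads, and let $\mathcal H$ be Shannon entropy. Following MMPO, define
$$\mathcal L_i(\pi)=\mathbb E\,\ell_i-\alpha\sum_{k,j}w_k\log\sigma_{kj}-\alpha_w\mathcal H(w),\qquad D(\pi_i,\pi_i')=\mathrm{KL}(w\|w')+\sum_kw_k\,d(\theta_k,\theta_k').$$
*Magnet replacement* with strength $\eta>0$ starts from positive weights and standard deviations and solves
$$\pi_i^{t+1}=\arg\min_{\pi_i}\ \mathcal L_i(\pi_i,\pi_{-i}^{t+1})+\eta D(\pi_i,\pi_i^t),\qquad i=1,2.\tag{1}$$
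The solution exists and is unique (Lemma 1). We allow component divergences of the form
$$d(\theta,\theta')=\sum_j\Big[\tfrac12\kappa(\sigma_j')(\mu_j-\mu_j')^2+\psi(\sigma_j,\sigma_j')\Big].$$
Here $\kappa>0$ and $\psi$ are smooth for positive arguments, $\partial_1^2\psi>0$, and $\psi=\partial_1\psi=0$ on the diagonal. We call $\kappa$ the *stiffness*. Two cases matter most:

- The *KL magnet* of MMPO has $\kappa(\sigma)=\sigma^{-2}$ and $\psi=\frac{\sigma^2}{2\sigma'^2}-\log\frac{\sigma}{\sigma'}-\frac12$.
- A *Euclidean magnet* has constant $\kappa$ and $\psi=\frac12(\sigma-\sigma')^2$. For $\kappa=1$, $d$ is half the squared 2-Wasserstein distance.

## 3 Magnet replacement with learned variances

**Theorem 1.** Fix $K,\eta,\alpha,\alpha_w,\sigma_{\min},\sigma_{\max}$. With the KL magnet, iteration (1) converges in every convex-concave game from every start if and only if
$$\alpha=0\quad\text{and}\quad\sigma_{\min}>0 .$$
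Otherwise it fails in a game with one-dimensional actions, bounded second derivatives and a unique Nash equilibrium.

The next three subsections give the stronger statements behind this classification. All proofs are in Appendix A.

### 3.1 Gaussian head

Take the KL magnet, $K=1$, and scalar actions with means $z=(x,y)$. Away from the constraints, player 1 updates by
$$\frac{\eta}{\sigma_{1,t}^2}(x_{t+1}-x_t)=\mathbb E\,\partial_xu,\qquad \frac{\eta+\alpha}{\sigma_{1,t+1}^2}=\frac{\eta}{\sigma_{1,t}^2}-\mathbb E\,\partial_x^2u,$$
with expectations under $\pi^{t+1}$. Curvature therefore both damps the mean and lowers its learning rate. To compare the two effects, we add a convex action cost to continuous matching pennies on $[-1,1]^2$:
$$u(x,y)=xy-\varepsilon g(x)+\varepsilon g(y),\qquad g''(x)=\min(|x|,B)^{p-2},\quad g(0)=g'(0)=0.\tag{2}$$
Here $p\ge2$ and $B\in[2,\infty]$. On the action set, $g(x)=|x|^p/(p(p-1))$. A finite $B$ only serves to make the second derivatives globally bounded.

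Call a start *$\bar\sigma$-narrow* if $|z_0|\le\frac12$, both standard deviations are at most $\bar\sigma$, and their ratio lies in $[\frac12,2]$.

**Theorem 2.** Let $p\ne6$ and $\zeta>0$. For all sufficiently small $\varepsilon>0$ and every $\eta>0$, the KL magnet with $K=1$ behaves as follows in game (2).

(a) Let $p<6$ and $\alpha=\sigma_{\min}=0$. There is $\bar\sigma>0$ such that every $\bar\sigma$-narrow start converges to the pure equilibrium $(0,0)$.

(b) Let $p>6$ and $r_*\in(0,\frac12)$. There are $\bar\sigma,\bar\alpha>0$, independent of $\sigma_{\min}$, such that the following holds whenever $\sigma_{\min}^2\le\alpha\le\bar\alpha$, including $\alpha=\sigma_{\min}=0$. From every $\bar\sigma$-narrow start with $|z_0|\ge r_*$, the means circle the origin forever and hit the boundary infinitely often. Moreover,
$$\liminf_t|z_t|\ge1-\zeta,\qquad\liminf_t\mathcal E(\pi^t)\ge1-\zeta .$$

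For example, the method fails in the polynomial game $xy-\varepsilon x^8+\varepsilon y^8$ for small $\varepsilon$.

The proof follows the means around an ellipse of area $\pi r^2$. For equal and small standard deviations, one revolution changes $r^2$ to leading order by
$$\varepsilon r^2\int_0^{2\pi}(1-6\sin^2\varphi)\,g''(r\cos\varphi)\,d\varphi=\varepsilon r^p\Big(1-\frac6p\Big)\int_0^{2\pi}|\cos\varphi|^{p-2}d\varphi .\tag{3}$$
Curvature near a player's turning points, where $\sin\varphi\approx0$, enlarges the orbit. It slows that player at its largest displacement, so the opponent swings further. For $p>6$ this outweighs the damping.

### 3.2 Entropy bonus

Theorem 2 needs a small bonus and a small floor. If the game may depend on the hyperparameters, neither restriction is necessary, and extra components do not help.

**Theorem 3.** Let $\alpha>0$ and $\eta>0$, and let $\kappa$ be nonconstant on $(\sigma_{\min},\sigma_{\max})$. There is a smooth strongly convex-concave game with scalar actions, quadratic outside a compact set, in which (1) has a nonconstant periodic orbit with these properties:

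1. No constraint is active on the orbit.
2. At each of its points, exploitability exceeds one fifth of the range of $u$ on $\mathcal A_1\times\mathcal A_2$.
3. For every $K$ and $\alpha_w$, all components converge to the orbit from a nonempty open set of starts.

This covers the values $\eta=0.2$, $\alpha=0.05$, $\sigma_{\min}=0.001$ used in the one-shot experiments of Kubíček et al. It also covers arbitrarily narrow ranges for $\sigma$.

The proof first builds a closed orbit along which the learning rates vary slightly. It then changes the curvature of the game near the orbit, keeping the gradients on it, so that the variances generate those rates.

### 3.3 Mixture of Gaussians

In the remaining case, the full mixture converges in every dimension, with no lower bound on $\eta$. The same argument gives the repair.

**Theorem 4.** Let Assumption 1 hold. Use either the KL magnet with $\alpha=0$ and $\sigma_{\min}>0$, or a Euclidean magnet with any $\alpha,\sigma_{\min}\ge0$. For all $K,\eta,\alpha_w$ and every start, the weights, means and standard deviations converge. The limit satisfies
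$$\mathcal E(\pi^\infty)\le(N_1+N_2)\,\alpha+\frac{M_1+M_2}{2}\,\sigma_{\min}^2,$$
where the last term is zero if $\sigma_{\min}=0$.

Without a bonus, the standard deviations only decrease, so a floor bounds the total change of the metric. A Euclidean magnet has a constant metric. The categorical bonus $\alpha_w$ does not enter the bound, because every component converges to a regularized best response.

Theorems 3 and 4 also isolate the cause of the failure. For $\alpha>0$ and $\psi=\frac12(\sigma-\sigma')^2$, convergence in all convex-concave games holds exactly when the stiffness is constant on $(\sigma_{\min},\sigma_{\max})$.

## 4 Related Work

*Magnet regularization* was developed for finite games by Perolat et al. (2021) and Sokota et al. (2023). The closest result is Theorem 2 of Kubíček et al. (2026). Our Theorem 4 extends it to learned mixtures and reuses its smoothing estimate. Over unrestricted densities, the entropy-regularized Fisher–Rao flow converges exponentially (Lascu et al., 2024). Becker and Sunberg (2026) observe that Gaussian policies do poorly when equilibria are multimodal. In our examples the equilibrium is pure, so the failure lies in the dynamics.

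*Cycles in min-max optimization* are known without convexity (Hsieh et al., 2021; Mourrat, 2026) and for explicit regularized updates outside their stability region (Ota et al., 2026). Externally alternating the players' speeds can also destabilize best-response dynamics (arXiv:2612.39751, Appendix A.2). Here the game is convex-concave, the update is implicit, and the algorithm generates the speeds itself. The mechanism is a form of parametric resonance, and Theorem 2 uses the classical method of averaging (Sanders et al., 2007).

*Natural-gradient variational inference* uses the same kind of precision update (Khan and Rue, 2023). Gaussian expectations of convex losses are convex in $(\mu,\sigma)$ (Challis and Barber, 2013), but need not be convex in the expectation parameters associated with the KL divergence (Wu and Gardner, 2024). Kumar et al. (2025) and Sun et al. (2025) obtain guarantees for a single objective despite this mismatch. Our results show that convexity in $(\mu,\sigma)$ does not suffice for two players.

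*Proximal methods* converge in a fixed metric (Rockafellar, 1976). Our proof of Theorem 4 adapts the variable-metric quasi-Fejér argument of Combettes and Vũ (2013) to mixtures. Combining multiplicative weights with Euclidean movement comes from particle methods, for which Wang and Chizat (2022) prove local convergence in games without convexity. Lambert et al. (2022) use the Wasserstein geometry on Gaussian components.

## 5 Conclusion

In convex-concave games, a KL magnet with learned variances is guaranteed to converge exactly when it has a variance floor and no Gaussian entropy bonus. A Euclidean magnet removes both conditions.

These results concern exact updates, diagonal covariances and one-shot games. They do not show that the neural runs reported for MMPO cycle. The borderline degree $p=6$ is left undecided.

## References

- Becker, Sunberg (2026). Flow magnetic mirror descent for continuous zero-sum Markov games. arXiv:2612.39634.
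- Cen, Wei, Chi (2021). Fast policy extragradient methods for competitive games with entropy regularization. NeurIPS.
- Challis, Barber (2013). Gaussian Kullback–Leibler approximate inference. JMLR.
- Combettes, Vũ (2013). Variable metric quasi-Fejér monotonicity. Nonlinear Analysis; arXiv:1206.5705.
- *Continuous best-response dynamics in concave games* (2026). arXiv:2612.39751.
- Hsieh, Mertikopoulos, Cevher (2021). The limits of min-max optimization algorithms. ICML.
- Khan, Rue (2023). The Bayesian learning rule. JMLR.
- Kubíček, Lisý, Sandholm (2026). Regularized policy gradient with learned mixtures of Gaussians for games with continuous actions. arXiv:2609.36787.
- Kumar, Möllenhoff, Khan, Lucchi (2025). Optimization guarantees for square-root natural-gradient variational inference. arXiv:2507.07853.
- Lambert, Chewi, Bach, Bonnabel, Rigollet (2022). Variational inference via Wasserstein gradient flows. NeurIPS.
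- Lascu, Majka, Szpruch (2024). A Fisher–Rao gradient flow for entropic mean-field min-max games. arXiv:2405.15834.
- Mourrat (2026). PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.
- Ota, Osa, Omura, Harada (2026). Revisiting regularized policy optimization for stable and efficient reinforcement learning in two-player games. arXiv:2602.10894.
- Perolat et al. (2021). From Poincaré recurrence to convergence in imperfect information games. ICML.
- Rockafellar (1976). Monotone operators and the proximal point algorithm. SIAM J. Control Optim.
- Sanders, Verhulst, Murdock (2007). *Averaging Methods in Nonlinear Dynamical Systems.* Springer.
- Sokota et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. ICLR.
- Sun, Fatkhullin, He (2025). Natural gradient VI: guarantees for non-conjugate models. arXiv:2510.19163.
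- Wang, Chizat (2022). An exponentially converging particle method for the mixed Nash equilibrium of continuous games. arXiv:2211.01280.
- Wu, Gardner (2024). Understanding stochastic natural gradient variational inference. arXiv:2406.01870.

## A Proofs

Throughout, $\xi$ is standard normal and $R(x,y)=(y,-x)$.

**Fact 1.** Against a fixed opponent, let $Q(\theta)=\mathbb E\,\ell_i(\mu+\sigma\odot\xi,a_{-i})$. Then $Q$ is convex, and $Q$ and $\nabla Q$ are continuous in both players' parameters. Gaussian integration by parts gives
$$\partial_{\sigma_j}Q=\sigma_j\,\mathbb E\,\partial_j^2\ell_i\in[0,\bar H\sigma_j],$$
with a constant $\bar H>0$ that is uniform over the compact parameter sets. We write $\tilde Q=Q-\alpha\sum_j\log\sigma_j$.

**Lemma 1.** Problem (1) has a unique solution, and its weights and standard deviations are positive. Against $\pi_{-i}^{t+1}$, the component $\theta_k^{t+1}$ minimizes $\tilde Q(\theta)+\eta d(\theta,\theta_k^t)$. If $V_k$ is the minimum value, then
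$$V_k+\eta\log(w_k^{t+1}/w_k^t)+\alpha_w\log w_k^{t+1}\quad\text{does not depend on }k.\tag{4}$$

*Proof.* The objective is $\sum_kw_k[\tilde Q(\theta_k)+\eta d(\theta_k,\theta_k^t)]$ plus a strictly convex entropic function of $w$. Each bracket is strictly convex. By Fact 1, it decreases in $\sigma_j$ below a positive threshold that does not depend on the opponent. The best response is therefore unique, has the stated form, and is continuous in the opponent's parameters. Brouwer's theorem gives a solution.

Solutions are saddle points of a single function, so they are interchangeable. Uniqueness of best responses then gives uniqueness of the solution. ∎

### A.1 The threshold at degree six

In this subsection, $c,C>0$ depend only on $p$. The parameter $\beta>0$ is small, and $o(1)$ is bounded by a function of $p$ and $\beta$ that vanishes as $\beta\to0$. With $c_1=\Pr(\xi>1)$, we assume a $\bar\sigma$-narrow start and
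$$\varepsilon\le\beta^2,\quad\bar\sigma\le\beta^2,\quad\bar\delta:=\bar\sigma^2/\eta\le\beta^2,\quad\bar\sigma<\sigma_{\max},\quad\sigma_{\min}^2\le\alpha\le\bar\alpha:=c_1\varepsilon\bar\sigma^p .$$

Let $m_B(x,\sigma)=\mathbb E g'(x+\sigma\xi)$ and $h_B(x,\sigma)=\mathbb E g''(x+\sigma\xi)$. Then $x\,m_B\ge0$ and $h_B\ge c_1\min(\sigma,2)^{p-2}$. The functions $m=m_\infty$ and $h=h_\infty$ are continuous for $\sigma\ge0$ and homogeneous of degrees $p-1$ and $p-2$. For $|x|\le1$, the cutoff matters only when $\sigma|\xi|>1$, so
$$|m_B-m|\le C\sigma^p,\qquad|h_B-h|\le C\sigma^{p-1}.\tag{5}$$

**Lemma 2.** We have $\sigma_{i,t}\le\bar\sigma$ for all $t$. With $a_t=\eta/\sigma_{1,t}^2$ and $b_t=\eta/\sigma_{2,t}^2$,
$$\begin{aligned}a_t(x_{t+1}-x_t)&=y_{t+1}-\varepsilon m_1-n_1,&(1+\alpha/\eta)\,a_{t+1}&=a_t+\varepsilon h_1,\\ b_t(y_{t+1}-y_t)&=-x_{t+1}-\varepsilon m_2-n_2,&(1+\alpha/\eta)\,b_{t+1}&=b_t+\varepsilon h_2.\end{aligned}\tag{6}$$
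Here $m_i,h_i$ are $m_B,h_B$ at player $i$'s new parameters, and $n_i$ lies in the normal cone of $[-1,1]$ at the new mean.

*Proof.* Let $\sigma\le\bar\sigma$ and $\sigma_+$ be a player's old and new standard deviations. At the optimum, the derivative of the objective in $\sigma_+$ has the sign of
$$\varepsilon\sigma_+^2h_i-\alpha+\eta(\sigma_+^2/\sigma^2-1).$$
If $\sigma_+>\bar\sigma$, this is positive, which contradicts optimality. If $\sigma_+=\sigma_{\min}$, it is nonpositive because $\varepsilon h_i\le1$, and nonnegative by optimality. Hence it always vanishes. The other two equations are the optimality conditions for the means. ∎

We change variables to
$$s_t=\frac{\sigma_{2,t}}{\sigma_{1,t}},\quad\tau_t=\sqrt{\sigma_{1,t}\sigma_{2,t}},\quad\delta_t=\frac{\tau_t^2}{\eta},\quad Z_t=(X_t,Y_t)=\Big(\sqrt{s_t}\,x_t,\frac{y_t}{\sqrt{s_t}}\Big),\quad r_t=|Z_t|.$$
Thus $a_t=s_t/\delta_t$ and $b_t=1/(s_t\delta_t)$. Both grow at most linearly, so $\sum_t\delta_t=\infty$. Divide time into consecutive *blocks*, each ending as soon as its sum of $\delta_t$ reaches $2\pi$. Define
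$$I(r,\tau)=\int_0^{2\pi}h(r\cos\varphi,\tau)\,d\varphi,\qquad J(r,\tau)=r^2\int_0^{2\pi}(1-6\sin^2\varphi)\,h(r\cos\varphi,\tau)\,d\varphi .$$

**Lemma 3.** Let a block start with values $r,s,\tau$ and end with $r',s'$. Put $\rho=r+\tau$. Suppose that $|\log s|\le1$, that $r^2\le e^{-|\log s|}+\beta$, and that $|\tau_t-\tau|\le\beta\rho$ throughout the block. Then:

1. Throughout the block, $|\log(s_t/s)|\le C\varepsilon$ and $r_t\le2r$. The point $Z_t$ is within $C\beta\rho$ of the block's initial point rotated clockwise by the elapsed sum of the $\delta$'s.
2. $\log(s'/s)=-\varepsilon\big[\sinh(\tfrac p2\log s)\,I(r,\tau)+o(1)\rho^{p-2}\big]$.
3. $r'^2-r^2=\varepsilon\big[\cosh(\tfrac p2\log s)\,J(r,\tau)+o(1)\rho^p\big]-\Omega-2P$. Here $0\le\Omega\le C\bar\delta\rho^2$, and $P\ge0$ vanishes unless the means hit the boundary.
4. $r'^2\le e^{-|\log s'|}+\beta$. If the means hit the boundary, then $r'\ge e^{-|\log s'|/2}-C\beta$.

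*Proof.* Let $\Delta_t=\log(s_{t+1}/s_t)$ and $\tilde Z_t=(\tilde X_t,\tilde Y_t)=(\sqrt{s_t}\,x_{t+1},y_{t+1}/\sqrt{s_t})$. Equations (6) give
$$\begin{aligned}\Delta_t&=\tfrac12\log(1+\varepsilon\delta_th_1/s_t)-\tfrac12\log(1+\varepsilon\delta_ts_th_2),\\ \tilde Z_t-Z_t&=\delta_tR\tilde Z_t-\delta_t\big((\varepsilon m_1+n_1)/\sqrt{s_t},\ \sqrt{s_t}(\varepsilon m_2+n_2)\big),\\ Z_{t+1}&=(e^{\Delta_t/2}\tilde X_t,\ e^{-\Delta_t/2}\tilde Y_t).\end{aligned}\tag{7}$$
Taking the inner product of the second line with $2\tilde Z_t$ shows that $|\tilde Z_t|\le r_t$ and that
$$r_{t+1}^2-r_t^2=E_t-|\tilde Z_t-Z_t|^2-2\delta_t(|n_1|+|n_2|),\tag{8}$$
where
$$E_t=-2\varepsilon\delta_t(x_{t+1}m_1+y_{t+1}m_2)+(e^{\Delta_t}-1)\tilde X_t^2+(e^{-\Delta_t}-1)\tilde Y_t^2 .$$
Set $\Omega=\sum|\tilde Z_t-Z_t|^2$ and $P=\sum\delta_t(|n_1|+|n_2|)$, with sums over the block.

*A priori bounds.* Since $h_i\le C$, induction in (7) gives $\sum|\Delta_t|\le C\varepsilon$, and hence $r_t\le2r$. All means and standard deviations in the block are then at most $C\rho$ in absolute value, and $\rho\le2$. It follows that
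$$|\Delta_t|\le C\varepsilon\delta_t\rho^{p-2},\qquad|E_t|\le C\varepsilon\delta_t\rho^p .$$
The point $x_{t+1}$ is the projection of $x_t+(y_{t+1}-\varepsilon m_1)/a_t$ onto $[-1,1]$, and similarly for $y_{t+1}$. Projection can only shorten these steps, so $|\tilde Z_t-Z_t|\le C\delta_t\rho$. This gives the bound on $\Omega$.

*The boundary.* Suppose that the boundary is hit, and let $t$ be the last such time in the block. Then $r_t^2\ge e^{-|\log s_t|}\ge e^{-|\log s|}-C\varepsilon$, which also gives $\rho\ge c$. Summing (8) up to that time yields
$$2P\le r^2-r_t^2+C\varepsilon\le C\beta\rho .$$
If the boundary is not hit, $P=0$. In either case, (7) shows that $Z_{t+1}$ is $Z_t$ rotated by $\delta_t$, up to errors whose sum is at most $C(\bar\delta+\varepsilon)\rho+CP\le C\beta\rho$. This proves item 1 and the second claim of item 4.

The first claim of item 4 is immediate if $r\le\frac14$. Otherwise, item 1 shows that $Y_t$ changes sign in the block. At that time $|Y_t|\le C\bar\delta$ and $X_t^2\le s_t$. By (8), $r'^2\le s'+C(\varepsilon+\bar\delta^2)\le s'+\beta$. A sign change of $X_t$ likewise gives $r'^2\le1/s'+\beta$.

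*Averaging.* Let $(X,Y)$ be the rotated initial point from item 1. We use (5), homogeneity, and uniform continuity of $m$ and $h$ after dividing their arguments by $\rho$. This gives
$$\frac{\Delta_t}{\varepsilon\delta_t}=\tfrac12\big[s^{-p/2}h(X,\tau)-s^{p/2}h(Y,\tau)\big]+o(1)\rho^{p-2},$$
$$\frac{E_t}{\varepsilon\delta_t}=-2s^{-p/2}Xm(X,\tau)-2s^{p/2}Ym(Y,\tau)+(X^2-Y^2)\frac{\Delta_t}{\varepsilon\delta_t}+o(1)\rho^p .$$
The sums over the block are Riemann sums around a circle, with mesh at most $\bar\delta$. The first gives item 2. For the second, exchange $X$ and $Y$ in the terms containing $s^{p/2}$. The main term becomes
$$\varepsilon\cosh(\tfrac p2\log s)\int_0^{2\pi}\big[-4Xm(X,\tau)+(X^2-Y^2)h(X,\tau)\big]d\varphi .$$
Integration by parts gives $\int Xm(X,\tau)\,d\varphi=\int Y^2h(X,\tau)\,d\varphi$. Since $X^2-5Y^2=r^2(1-6\sin^2\varphi)$, the integral equals $J(r,\tau)$. This proves item 3. ∎

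**Proof of Theorem 2.** Homogeneity and compactness give $I(r,\tau)\ge c\rho^{p-2}$. Integration by parts gives $\int\sin^2\varphi\,|\cos\varphi|^{p-2}=\frac1p\int|\cos\varphi|^{p-2}$, so
$$J(r,0)=(1-6/p)\,r^pI(1,0).\tag{9}$$
By items 1 and 2 of Lemma 3, there is $\gamma=o(1)$ with $\gamma\ge\beta$ such that
$$\begin{aligned}|\log s|\ge\gamma&\ \Longrightarrow\ |\log s'|\le|\log s|-c\gamma\varepsilon\rho^{p-2},\\ |\log s|<\gamma&\ \Longrightarrow\ |\log s'|\le2\gamma .\end{aligned}\tag{10}$$
A narrow start satisfies the first two hypotheses of Lemma 3. They pass from block to block by (10) and item 4. We check the hypothesis on $\tau_t$ separately in each case.

(a) The first a priori bound does not use that hypothesis. Together with (6) and $\alpha=0$, it shows that $a_t$ and $b_t$ change by a factor $1+O(\varepsilon)$ in a block. Thus $|\tau_t-\tau|\le C\varepsilon\tau\le\beta\rho$.

We have $a_{t+1}-a_t\ge c_1\varepsilon\sigma_{1,t+1}^{p-2}$, and the same for $b_t$. Both standard deviations therefore decrease to zero.

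By (9) and continuity, there is $c_2>0$ such that $J\le-c\rho^p$ whenever $\tau\le c_2r$. Every block consequently satisfies
$$r'^2\le r^2-c\varepsilon r^p\qquad\text{or}\qquad r'\le2r\le2\tau/c_2 .$$
If the second alternative occurs only finitely often, the first forces $r\to0$. Otherwise $r\to0$ because $\tau\to0$ and $r$ does not increase between those occurrences. Item 1 then gives $z_t\to0$.

(b) Put $\underline r=r_*/2$. Decrease $\bar\sigma$ so that $\bar\sigma\le\beta\underline r$ and $\bar\delta\le\beta\varepsilon\underline r^{\,p-2}$. The first block starts with $r\ge\underline r$.

Any block with $r\ge\underline r$ satisfies the hypothesis on $\tau_t$. It also has $\Omega\le C\beta\varepsilon\rho^p$, and $J\ge c\rho^p$ by (9). So either $r'^2\ge r^2+c\varepsilon\underline r^{\,p}$, or the boundary is hit and $r'\ge e^{-|\log s'|/2}-C\beta\ge\frac12$. By induction, $r\ge\underline r$ in every block. Since $r$ is bounded, the boundary is hit infinitely often.

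By (10), eventually $|\log s|\le2\gamma$ at every block start. After the next boundary hit, every block starts with $r\ge e^{-\gamma}-C\beta$. By item 1, the means keep circling the origin with $|z_t|\ge1-o(1)$. Finally, deviations to $\pm1$ give $\mathcal E(\pi^t)\ge|x_t|+|y_t|-2\varepsilon g(1)$. Choose $\beta$ small in terms of $p$ and $\zeta$. ∎

### A.2 Attracting cycles

Let $v_0(x,y)=xy-\frac\lambda2x^2+\frac\lambda2y^2$.

**Lemma 4.** For every $\gamma\in(0,1)$ there is $\lambda\in(0,\gamma)$ such that the following holds for all large integers $T$, with $L=2T/\pi$. There is a $4T$-periodic sequence $(z_t,a_t,b_t)$ satisfying
$$a_t(x_{t+1}-x_t)=\partial_xv_0(z_{t+1}),\qquad b_t(y_{t+1}-y_t)=-\partial_yv_0(z_{t+1}).\tag{11}$$
Its $4T$ points are distinct and lie within $\gamma$ of the unit circle, and $a_t,b_t\in[(1-\gamma)L,(1+\gamma)L]$.

*Proof.* Put $\varphi_t=t/L$ and $z_0=(1,\lambda)$. For $1\le t\le T$, set
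$$x_{t-1}-x_t=k_1\sin(\varphi_t)/L,\qquad y_{t-1}-y_t=k_2\cos(\varphi_t)/L .$$
Choose $k_1,k_2$ so that $z_T=(\lambda,-1)=Rz_0$. Then $k_1,k_2=1+O(\lambda+1/T)$, and $z_t=(\cos\varphi_t,-\sin\varphi_t)+O(\lambda+1/T)$.

Let $F_t=\lambda x_t-y_t$ and $W_t=x_t+\lambda y_t$, so that $F_0=W_T=0$. Summing forward from $0$ and backward from $T$ gives
$$\begin{aligned}F_t&=k_2\sin\varphi_t-\lambda k_1(1-\cos\varphi_t)+O(t/T^2)=\big(1+O(\lambda+1/T)\big)\sin\varphi_t,\\ W_t&=k_1\cos\varphi_t+\lambda k_2(1-\sin\varphi_t)+O((T-t)/T^2)=\big(1+O(\lambda+1/T)\big)\cos\varphi_t.\end{aligned}$$
Define $a_{t-1}=F_t/(x_{t-1}-x_t)$ and $b_{t-1}=W_t/(y_{t-1}-y_t)$. At $t=T$, both terms of the second quotient vanish, and we set $b_{T-1}=L$. This gives (11) and the stated bounds on the first quarter of the orbit.

Extend by $z_{t+T}=Rz_t$ and $(a_{t+T},b_{t+T})=(b_t,a_t)$. Equation (11) is preserved because the field $(\partial_xv_0,-\partial_yv_0)=Rz-\lambda z$ commutes with $R$. The points $z_1,\dots,z_T$ have strictly decreasing first coordinates and lie in the sector $\{F>0,\ W\ge0\}$. The four rotations of this sector are disjoint, so all points are distinct. ∎

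**Lemma 5.** Given $\gamma>0$, finitely many distinct points $z_t$, and numbers $H_{1,t},H_{2,t}\ge\lambda$, there is a smooth strongly convex-concave payoff $v$ with these properties. It equals $v_0$ outside a compact set, $|v-v_0|\le\gamma$, and $\nabla v(z_t)=\nabla v_0(z_t)$. On a neighborhood of $z_t$,
$$-v_{xx}=H_{1,t},\qquad v_{yy}=H_{2,t},\qquad v_{xy}=1 .$$

*Proof.* Fix smooth cutoffs $\chi_t\ge0$ with disjoint compact supports and $\chi_t=1$ near $z_t$. Let $f$ be smooth with $f(0)=f'(0)=0$ and $0\le f''\le1$, where $f''=1$ near zero and $f''=0$ outside $[-\omega,\omega]$. Put
$$v=v_0-\sum_t\chi_t\,\big[(H_{1,t}-\lambda)f(x-x_t)-(H_{2,t}-\lambda)f(y-y_t)\big].$$
On bounded sets, $f$ and $f'$ are $O(\omega)$. The terms containing $f''$ contribute nonnegatively to $-v_{xx}$ and $v_{yy}$. Both quantities are thus at least $\lambda-O(\omega)$. Take $\omega$ small. ∎

**Proof of Theorem 3.** *The game.* Choose $\sigma_*\in(\sigma_{\min},\sigma_{\max})$ with $\kappa'(\sigma_*)\ne0$, and write $\kappa_*=\kappa(\sigma_*)$. Define
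$$\Gamma(\sigma_+,\sigma)=\frac{\alpha/\sigma_+-\eta\,\partial_1\psi(\sigma_+,\sigma)}{\eta\kappa_*\sigma_+},\qquad\vartheta=\Gamma(\sigma_*,\sigma_*)=\frac{\alpha}{\eta\kappa_*\sigma_*^2}>0 .$$
On the diagonal, $\partial_1\partial_2\psi=-\partial_1^2\psi$. At $(\sigma_*,\sigma_*)$ this gives
$$\partial_2\Gamma>0,\qquad-\partial_1\Gamma=\partial_2\Gamma+2\vartheta/\sigma_* .\tag{12}$$

Apply Lemma 4 with $\gamma$ small and then $T$ large. Define $\sigma_{i,t}=\sigma_*+O(\gamma)$ by $\kappa(\sigma_{1,t})=\kappa_*a_t/L$ and $\kappa(\sigma_{2,t})=\kappa_*b_t/L$. Apply Lemma 5 with
$$H_{i,t}=L\,\Gamma(\sigma_{i,t},\sigma_{i,t-1})=L(\vartheta+O(\gamma))\ge\lambda .$$
For large $S$, take the game
$$u(x,y)=c_0S^2\,v(x/S,y/S),\qquad c_0=\eta\kappa_*/L,\qquad\mathcal A_1=\mathcal A_2=[-2S,2S].$$

*One Gaussian.* Measure the means in units of $S$ and put $\nu=1/S$. The interior optimality conditions, which are sufficient by convexity, read
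$$\begin{aligned}\frac{L\kappa(\sigma_1)}{\kappa_*}(x^+-x)&=\mathbb Ev_x,&L\,\Gamma(\sigma_1^+,\sigma_1)&=-\mathbb Ev_{xx},\\ \frac{L\kappa(\sigma_2)}{\kappa_*}(y^+-y)&=-\mathbb Ev_y,&L\,\Gamma(\sigma_2^+,\sigma_2)&=\mathbb Ev_{yy}.\end{aligned}$$
The derivatives of $v$ are evaluated at $(x^++\nu\sigma_1^+\xi_1,\ y^++\nu\sigma_2^+\xi_2)$. These equations are smooth in all variables, including at $\nu=0$. At $\nu=0$ our periodic sequence solves them, and their linearization along it is
$$\partial_1\Gamma\,d\sigma_i^++\partial_2\Gamma\,d\sigma_i=0,$$
$$\begin{aligned}(a_t+H_{1,t+1})\,dx^+-dy^+&=a_t\,dx+(\cdots)\,d\sigma_1,\\ (b_t+H_{2,t+1})\,dy^++dx^+&=b_t\,dy+(\cdots)\,d\sigma_2.\end{aligned}\tag{13}$$
This system is uniquely solvable and block triangular, so the omitted coefficients do not affect its spectrum. By (12), the $\sigma$ block is a strict contraction for small $\gamma$. In the maximum norm, the mean block has norm at most
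$$\frac{(1+\gamma)L}{(1+\vartheta-O(\gamma))L-1}<1 .$$
The derivative of the $4T$-step map therefore has spectral radius below one. The same bound holds for the linearization with the opponent held on the orbit, which omits the cross terms $-dy^+$ and $dx^+$ from (13).

By the implicit function theorem, the periodic orbit persists for small $\nu>0$. Both spectral radii stay below one, and no constraint is active.

On $[-2,2]^2$ we have $|v-xy|\le3\gamma$. In units of $c_0S^2$, the payoff range is at most $8+6\gamma$. In the same units, as $S\to\infty$, the exploitability at step $t$ tends to a value of at least $2(|x_t|+|y_t|)-6\gamma\ge2-8\gamma$. The ratio exceeds $\frac15$ for small $\gamma$ and large $S$. Fix such an $S$.

*Mixtures.* Place all $K$ components on the orbit, with uniform weights. The update is smooth near these states. Indeed, each player's Hessian in $(w,\theta_1,\dots,\theta_K)$ has positive definite diagonal blocks, and its mixed blocks vanish because each $\theta_k$ is an interior minimizer in Lemma 1. The coupling between the players is antisymmetric, so the Jacobian of the optimality conditions is invertible.

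Let $q$ collect the deviations of all components from the orbit, and let $l$ collect the centered log-weights. The set $q=0$ is invariant. On it, (4) multiplies $l$ by $\eta/(\eta+\alpha_w)$ at each step.

To first order, a component feels the opponent only through the average deviation of the opponent's components. Changes in the weights of identical components cancel. The average deviations therefore follow the linearization for $K=1$, and differences between components follow the linearization with the opponent held on the orbit. Over one period,
$$q^+=Aq+O\big(|q|(|q|+|l|)\big),\qquad|l^+|\le|l|+O(|q|),$$
where $A$ has spectral radius below one.

Choose a norm in which $A$ is a strict contraction. From any sufficiently small $(q,l)$, induction shows that $q$ decays geometrically and $l$ stays small. ∎

### A.3 Convergence of mixtures

We work under the hypotheses of Theorem 4. If $\alpha>0$, Fact 1 shows that $\tilde Q$ decreases in $\sigma_j$ below $\sqrt{\alpha/\bar H}$. The iterates thus stay above the minimum of this number and the initial standard deviations. Raising a lower floor to that minimum changes neither the iterates nor the minimizers of $\tilde Q$. To prove convergence, we may therefore assume that $\tilde Q$ is $C^1$ on the compact set $\Theta_i$.

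**Lemma 6.** For each component there are diagonal matrices $G^t$, nondecreasing in $t$ and bounded above and below by positive multiples of the identity, and a constant $c>0$, such that
$$\nabla_1d(\theta^{t+1},\theta^t)=G^t(\theta^{t+1}-\theta^t),\qquad c\,|\theta^{t+1}-\theta^t|^2\le d(\theta^{t+1},\theta^t)\le\tfrac12\|\theta^{t+1}-\theta^t\|_{G^t}^2 .$$

*Proof.* A Euclidean magnet has a constant $G^t$.

For the KL magnet with $\alpha=0$, Fact 1 gives $\sigma_{t+1}\le\sigma_t$ in every coordinate. Use the entry $\sigma_t^{-2}$ for the mean and $\sigma_t^{-2}+(\sigma_t\sigma_{t+1})^{-1}$ for the standard deviation. These entries are nondecreasing, lie in $[\sigma_{\max}^{-2},2\sigma_{\min}^{-2}]$, and give the gradient identity.

The lower bound follows from $\kappa\ge\sigma_{\max}^{-2}$ and $\partial_1^2\psi\ge\sigma_{\max}^{-2}$. With $\varrho=\sigma_{t+1}/\sigma_t\le1$, each coordinate contributes slack $\frac12(\varrho^{-1}-\varrho)+\log\varrho\ge0$ to the upper bound. ∎

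Call $\pi$ a *regularized equilibrium* if each $\pi_i$ minimizes $\mathcal L_i(\cdot,\pi_{-i})$. For such a profile, define
$$\Lambda^t(\pi)=\sum_i\Big[\mathrm{KL}(w_i\|w_i^t)+\tfrac12\sum_kw_{ik}\|\theta_{ik}-\theta_{ik}^t\|_{G_{ik}^t}^2\Big].$$

**Lemma 7.** There is a summable sequence $\epsilon_t\ge0$ such that every regularized equilibrium satisfies
$$\Lambda^{t+1}(\pi)\le\Lambda^t(\pi)-\sum_iD(\pi_i^{t+1},\pi_i^t)+\epsilon_t .$$

*Proof.* Fix a player and write $G=G_k^t$. Convexity and the optimality of $\theta_k^{t+1}$ give
$$\tilde Q(\theta_k^{t+1})-\tilde Q(\theta_k)\le\eta\langle G(\theta_k^{t+1}-\theta_k^t),\theta_k-\theta_k^{t+1}\rangle=\eta B_k-\tfrac\eta2\|\theta_k^{t+1}-\theta_k^t\|_G^2,$$
where $B_k=\frac12\|\theta_k-\theta_k^t\|_G^2-\frac12\|\theta_k-\theta_k^{t+1}\|_G^2$. By Lemma 6, $V_k\le\tilde Q(\theta_k)+\eta B_k$.

Average the constant in (4) once with $w^{t+1}$ and once with $w$, and use $\sum_kw_k\log w_k^{t+1}\le-\mathcal H(w)$. This yields
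$$\mathcal L_i(\pi^{t+1})+\eta D(\pi_i^{t+1},\pi_i^t)\le\mathcal L_i(\pi_i,\pi_{-i}^{t+1})+\eta\Big[\mathrm{KL}(w\|w^t)-\mathrm{KL}(w\|w^{t+1})+\sum_kw_kB_k\Big].$$
Add the inequalities of the two players. Since $\ell_1+\ell_2=0$,
$$\sum_i\big[\mathcal L_i(\pi^{t+1})-\mathcal L_i(\pi_i,\pi_{-i}^{t+1})\big]=\sum_i\big[\mathcal L_i(\pi_i^{t+1},\pi_{-i})-\mathcal L_i(\pi)\big]\ge0 .$$
Replacing $G^t$ by $G^{t+1}$ in the terms at time $t+1$ costs at most
$$\epsilon_t=\tfrac12\sum_{i,k}\operatorname{diam}(\Theta_i)^2\operatorname{tr}(G_{ik}^{t+1}-G_{ik}^t).$$
This is summable by Lemma 6. ∎

**Proof of Theorem 4.** For $K=1$, the regularized game is continuous and convex-concave on compact convex sets, so it has a saddle point. Taking $K$ copies with uniform weights gives a regularized equilibrium. By Lemma 7, its $\Lambda^t$ is bounded and $\sum_{t,i}D(\pi_i^{t+1},\pi_i^t)<\infty$. The first fact keeps all weights bounded away from zero. The second, with Lemma 6 and Pinsker's inequality, then shows that all parameter increments tend to zero.

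Let $\bar\pi$ be a limit point. Passing to the limit in the optimality conditions shows that every $\bar\theta_k$ minimizes $\tilde Q$ against $\bar\pi_{-i}$. By (4), $\bar w$ is uniform if $\alpha_w>0$. So $\bar\pi$ is a regularized equilibrium. By Lemma 7, $\Lambda^t(\bar\pi)$ converges, and it tends to zero along a subsequence. Hence $\pi^t\to\bar\pi$.

For the exploitability bound, return to the original floor. For $a\in\mathcal A_i$, put $\theta=(a,\sigma_{\min}\mathbf 1)$. Convexity of $Q$ and optimality of $\bar\theta_k$ for $\tilde Q$ give
$$Q(\bar\theta_k)-Q(\theta)\le\langle\nabla Q(\bar\theta_k),\bar\theta_k-\theta\rangle\le\alpha N_i .$$
Integrating Fact 1 gives $Q(\theta)\le Q(a,0)+\frac12M_i\sigma_{\min}^2$. Average over $k$, take $a$ to be a best response, and add the inequalities of the two players. ∎

**Proof of Theorem 1.** If $\alpha=0$ and $\sigma_{\min}>0$, Theorem 4 gives convergence. If $\alpha>0$, Theorem 3 applies because $\kappa(\sigma)=\sigma^{-2}$ is nonconstant.

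If $\alpha=\sigma_{\min}=0$, use Theorem 2(b) with $p=8$ and $B=2$, and start each player with $K$ identical components. By Lemma 1, they remain identical and follow the iteration for $K=1$.

Both counterexamples have bounded second derivatives. Both are strictly convex-concave, so each has a unique Nash equilibrium. ∎
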